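# A Short Proof that Consistent Sum-Product Networks Can Be Made Decomposable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peharz, Tschiatschek, Pernkopf and Domingos showed that every complete and consistent sum-product network (SPN) has a complete and decomposable equivalent of polynomial size. We prove their theorem, with all of its size bounds, by one induction. Each node is described by a set of factors. At a product we take the union of the children's sets, and at a sum we factor out their intersection. The argument needs no normalization of weights, no marginalization and no repair of shared sub-networks. The two structural theorems on which the original proof rests become short corollaries.

## 1 INTRODUCTION

Sum-product networks (SPNs) describe probability distributions by arithmetic circuits [Poon and Domingos, 2011]. Their marginals can be computed in one pass when the sums are *complete* and the products are *consistent*. In practice one usually imposes *decomposability*, which is stronger than consistency. The main theorem of Peharz et al. [2015] justifies this choice: a consistent SPN can be made decomposable with the same number of additions, while the number of multiplications grows by a factor at most linear in the number of variables.

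The proofs known to us edit the network in place, one offending product at a time. Each edit changes the values of nodes that may be used elsewhere, and these changes must be tracked and compensated. Can this bookkeeping be avoided? We show that it can. We build a second network from the leaves upwards and never revise a node. A product of the given network is not built at all, but is recorded as a *set* of factors, so repeated indicators disappear by themselves. The only algebra involved is the distributive law and the identity $\lambda^2=\lambda$ on $\{0,1\}$. We also obtain explicit size bounds, in which the number of multiplications depends only on the numbers of additions and variables.

Our notation follows Peharz et al. [2015]. We fix a finite set $\mathbf{X}$ of random variables (RVs). Each $X\in\mathbf{X}$ has a finite state set $\mathbf{val}(X)$, and $\mathbf{val}(\mathbf{Y})$ is the set of joint states of $\mathbf{Y}\subseteq\mathbf{X}$. Every state $x$ of $X$ has an indicator variable (IV) $\lambda_{X=x}$, and $\boldsymbol{\lambda}$ is the vector of all IVs. To evaluate a function of $\boldsymbol{\lambda}$ at a joint state $\mathbf{x}$, we set the IVs that agree with $\mathbf{x}$ to 1 and the others to 0.

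Section 2 reviews the earlier proofs and the ideas we borrow. Section 3 contains the definitions, the new proof and its corollaries, and Section 4 concludes.

## 2 RELATED WORK

Peharz et al. [2015, Theorem 3] begin with two structural results. The weights of a complete and consistent SPN can be locally normalized (their Theorem 2), and an RV shared by two children of a consistent product is deterministic throughout the sub-network of that product (their Theorem 1). Their transformation then repeatedly selects a lowest non-decomposable product, cuts the shared RVs out of its descendants and reattaches the IVs at the product. It also inserts compensating IVs at the outside parents of the altered nodes. A further induction, given in their supplement, establishes the effect of the cut.

Zhao et al. [2015, Lemma 5] prove a quadratic size bound, stated for Boolean RVs. They argue with expanded polynomials and do not need normalized weights. Their construction has the same outline as the one above: select a product, cut its sub-network, and compensate the outside parents. Martens and Medabalimi [2014, Section 2.3] remark that idempotence allows redundant factors to be removed at polynomial cost, without giving a detailed construction. De Colnet and Mengel [2021, Lemmas 5 and 12] carry the result over to Boolean circuits and to circuits with negative constants by appealing to the algorithm of Peharz et al.

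We take from these papers the observation that a shared RV contributes a single IV, whose repetitions are redundant. Giving each sum edge its own product node is the *link* device of Peharz et al., also familiar from circuit smoothing [Shih et al., 2019]. Bottom-up extraction of the literals implied by a node is used for decision diagrams by Lai et al. [2013], and the word *pure* below comes from pure literals in satisfiability. Our contribution is the description by factor sets in Lemma 1. It handles all products in a single pass and removes both the cutting and the compensation.

## 3 FINITE STATE SPNS

For a node $\mathsf{N}$ of an acyclic directed graph, $\mathbf{ch}(\mathsf{N})$ is its set of children. The nodes *below* $\mathsf{N}$ are those reachable from it, including $\mathsf{N}$ itself.

**Definition 1** (SPN). *An SPN $\mathcal{S}=((V,E),\boldsymbol{w})$ over $\mathbf{X}$ is a rooted acyclic directed graph with IVs as leaves. Every other node is a product $\mathsf{N}=\prod_{\mathsf{C}\in\mathbf{ch}(\mathsf{N})}\mathsf{C}$ or a sum $\mathsf{N}=\sum_{\mathsf{C}\in\mathbf{ch}(\mathsf{N})}w_{\mathsf{N},\mathsf{C}}\,\mathsf{C}$ with nonnegative weights. We write $\mathcal{S}(\mathbf{x})$ for the value of the root and assume that it is positive for some $\mathbf{x}$. The distribution of $\mathcal{S}$ is $P_{\mathcal{S}}(\mathbf{x})=\mathcal{S}(\mathbf{x})/\sum_{\mathbf{x}'}\mathcal{S}(\mathbf{x}')$.*

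As in Peharz et al. [2015], a node may have a single child, and additions and multiplications are counted by

$$A_{\mathcal{S}}=\sum_{\text{sums }\mathsf{N}}|\mathbf{ch}(\mathsf{N})|,\qquad M_{\mathcal{S}}=A_{\mathcal{S}}+\sum_{\text{products }\mathsf{N}}\big(|\mathbf{ch}(\mathsf{N})|-1\big).$$

The *scope* $\mathbf{sc}(\mathsf{N})$ is the set of RVs that have an IV below $\mathsf{N}$. It is never empty.

**Definition 2** (Structural Conditions). *A sum is* complete *if its children have equal scopes. A product is* decomposable *if its children have pairwise disjoint scopes. A product is* consistent *if $x=x'$ whenever $\lambda_{X=x}$ is below one child and $\lambda_{X=x'}$ is below another. An SPN has one of these properties if all its nodes of the relevant type do.*

We need two more terms. An IV $\lambda_{X=x}$ is *pure* at $\mathsf{N}$ if it is below $\mathsf{N}$ and no other IV of $X$ is. A set of nodes *partitions* $\mathbf{Y}\subseteq\mathbf{X}$ if the scopes of its members are pairwise disjoint and have union $\mathbf{Y}$. Such a set has at most $|\mathbf{Y}|$ members, and it is empty exactly when $\mathbf{Y}$ is.

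### 3.1 From Consistency to Decomposability

The following is Theorem 3 of Peharz et al. [2015], with explicit bounds added.

**Theorem 1.** *From a complete and consistent SPN $\mathcal{S}=((V,E),\boldsymbol{w})$ over $\mathbf{X}$ one can construct a complete and decomposable SPN $\mathcal{S}'=((V',E'),\boldsymbol{w}')$ over $\mathbf{X}$ with $P_{\mathcal{S}'}\equiv P_{\mathcal{S}}$ and*

$$A_{\mathcal{S}'}=A_{\mathcal{S}},\qquad |V'|\le |V|+A_{\mathcal{S}}+1,\qquad M_{\mathcal{S}'}\le (A_{\mathcal{S}}+1)\,|\mathbf{X}|-1 .$$

*In particular, $|V'|\in\mathcal{O}(|V|^2)$ and $M_{\mathcal{S}'}\le M_{\mathcal{S}}\,|\mathbf{X}|$.*

Algorithm 1 builds a new network, which initially consists of the IVs of $\mathcal{S}$. To each node $\mathsf{N}$ of $\mathcal{S}$ it assigns a number $c_{\mathsf{N}}\ge 0$ and a set $\mathbf{F}_{\mathsf{N}}$ of nodes of the new network, the *factors* of $\mathsf{N}$. We write $\bigotimes\mathbf{F}$ for a fresh product node with set of children $\mathbf{F}$. The index $\mathsf{C}$ always ranges over $\mathbf{ch}(\mathsf{N})$.

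---

**Algorithm 1** Compute factor sets

Visit the nodes $\mathsf{N}$ of $\mathcal{S}$, children before parents.

1. If $\mathsf{N}$ is an IV, set $\mathbf{F}_{\mathsf{N}}=\{\mathsf{N}\}$ and $c_{\mathsf{N}}=1$.
2. If $\mathsf{N}$ is a product, set $\mathbf{F}_{\mathsf{N}}=\bigcup_{\mathsf{C}}\mathbf{F}_{\mathsf{C}}$ and $c_{\mathsf{N}}=\prod_{\mathsf{C}}c_{\mathsf{C}}$.
3. If $\mathsf{N}$ is a sum, let $\mathbf{K}=\bigcap_{\mathsf{C}}\mathbf{F}_{\mathsf{C}}$.
   - If every $\mathbf{F}_{\mathsf{C}}$ equals $\mathbf{K}$, set $\mathbf{F}_{\mathsf{N}}=\mathbf{K}$ and $c_{\mathsf{N}}=\sum_{\mathsf{C}}w_{\mathsf{N},\mathsf{C}}\,c_{\mathsf{C}}$.
   - Otherwise, create a sum $\mathsf{N}'$ with children $\bigotimes(\mathbf{F}_{\mathsf{C}}\setminus\mathbf{K})$ and weights $w_{\mathsf{N},\mathsf{C}}\,c_{\mathsf{C}}$. Set $\mathbf{F}_{\mathsf{N}}=\mathbf{K}\cup\{\mathsf{N}'\}$ and $c_{\mathsf{N}}=1$.

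---

**Lemma 1.** *Let $\mathcal{S}$ be complete and consistent. Then every sum created by Algorithm 1 is complete, and every product it creates is nonempty and decomposable. Moreover, for every node $\mathsf{N}$ of $\mathcal{S}$:*

- (a) *$\mathbf{F}_{\mathsf{N}}$ partitions $\mathbf{sc}(\mathsf{N})$;*
- (b) *$\mathbf{F}_{\mathsf{N}}$ contains every IV that is pure at $\mathsf{N}$;*
- (c) *$\mathsf{N}(\boldsymbol{\lambda})=c_{\mathsf{N}}\prod_{\mathsf{G}\in\mathbf{F}_{\mathsf{N}}}\mathsf{G}(\boldsymbol{\lambda})$ for every $\boldsymbol{\lambda}$ with entries in $\{0,1\}$.*

*Proof.* We use induction in the order of the algorithm. For an IV the claims are immediate.

*Let $\mathsf{N}$ be a product.* An IV that is pure at $\mathsf{N}$ is pure at some child, which gives (b).

Suppose that $\mathsf{C}\ne\mathsf{C}'$ are children and that $\mathsf{G}\in\mathbf{F}_{\mathsf{C}}$ and $\mathsf{G}'\in\mathbf{F}_{\mathsf{C}'}$ both have some RV $X$ in their scope. Then both children have an IV of $X$ below them. By consistency, all these IVs are one and the same IV $\lambda$, which is thus pure at both children. By (b) for the children, $\lambda$ belongs to $\mathbf{F}_{\mathsf{C}}$ and to $\mathbf{F}_{\mathsf{C}'}$. By (a), each of these sets has only one member with $X$ in its scope, so

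$$\mathsf{G}=\lambda=\mathsf{G}'.$$

Distinct members of the union $\mathbf{F}_{\mathsf{N}}$ therefore have disjoint scopes, which gives (a). It also follows that a factor belonging to several children is an IV. Multiplying the children's identities (c) and using $\lambda^2=\lambda$ gives (c).

*Let $\mathsf{N}$ be a sum.* By completeness, every child has scope $\mathbf{sc}(\mathsf{N})$. An IV that is pure at $\mathsf{N}$ is therefore pure at every child and lies in $\mathbf{K}$, which gives (b).

Let $\mathbf{Y}$ consist of the RVs in $\mathbf{sc}(\mathsf{N})$ that are in the scope of no member of $\mathbf{K}$. By (a) for the children, each $\mathbf{F}_{\mathsf{C}}\setminus\mathbf{K}$ partitions $\mathbf{Y}$. If $\mathbf{Y}=\emptyset$, all these sets are empty and the first branch of rule 3 applies. Otherwise none is empty, the new products are decomposable with scope $\mathbf{Y}$, and $\mathsf{N}'$ is complete with scope $\mathbf{Y}$. In both cases (a) holds, and (c) is the distributive law

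$$\sum_{\mathsf{C}}w_{\mathsf{N},\mathsf{C}}\,c_{\mathsf{C}}\prod_{\mathsf{G}\in\mathbf{F}_{\mathsf{C}}}\mathsf{G}\;=\;\Big(\prod_{\mathsf{G}\in\mathbf{K}}\mathsf{G}\Big)\sum_{\mathsf{C}}w_{\mathsf{N},\mathsf{C}}\,c_{\mathsf{C}}\prod_{\mathsf{G}\in\mathbf{F}_{\mathsf{C}}\setminus\mathbf{K}}\mathsf{G}.\qquad\square$$

*Proof of Theorem 1.* Let $\mathsf{R}$ be the root of $\mathcal{S}$ and $n=|\mathbf{sc}(\mathsf{R})|\le|\mathbf{X}|$. Let $\mathcal{S}'$ consist of $\bigotimes\mathbf{F}_{\mathsf{R}}$ and the nodes below it. By Lemma 1, $\mathcal{S}'$ is complete and decomposable, its root has scope $\mathbf{sc}(\mathsf{R})$, and $\mathcal{S}(\mathbf{x})=c_{\mathsf{R}}\,\mathcal{S}'(\mathbf{x})$ for all $\mathbf{x}$. Since $\mathcal{S}$ is positive somewhere, $c_{\mathsf{R}}>0$ and $P_{\mathcal{S}'}\equiv P_{\mathcal{S}}$.

Each sum of $\mathcal{S}$ gives rise to at most one new sum, with the same number of children, so $A_{\mathcal{S}'}\le A_{\mathcal{S}}$. To obtain equality, stack as many one-child sums of weight 1 on the root as are needed.

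Every sum edge of $\mathcal{S}'$ now either leads to its own product, which has at most $n$ children, or leaves one of the stacked sums. Charge that product or stacked sum to the edge. Each edge is then charged one node and, including its weight, at most $n$ multiplications. What remains is $\bigotimes\mathbf{F}_{\mathsf{R}}$, with at most $n-1$ multiplications, and at most $|V|$ nodes that are IVs or sums $\mathsf{N}'$. Hence

$$|V'|\le|V|+A_{\mathcal{S}}+1,\qquad M_{\mathcal{S}'}\le nA_{\mathcal{S}}+n-1 .$$

Since $A_{\mathcal{S}}\le|E|\le|V|^2$, we have $|V'|\in\mathcal{O}(|V|^2)$. If $n=1$, then $M_{\mathcal{S}'}\le A_{\mathcal{S}}\le M_{\mathcal{S}}$. If $n\ge2$, some product of $\mathcal{S}$ has at least two children, because otherwise completeness would make every scope a singleton. Then $A_{\mathcal{S}}+1\le M_{\mathcal{S}}$, and so $M_{\mathcal{S}'}\le nM_{\mathcal{S}}$. □

An example shows why shared nodes need no special treatment. Write $x,\bar x,y,\bar y,z,\bar z$ for the IVs of three binary RVs, and consider

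$$\mathsf{T}=w_1\,xy+w_2\,x\bar y,\qquad \mathsf{R}=w_3\,\mathsf{T}xz+w_4\,\mathsf{T}\bar z+w_5\,\bar xyz .$$

The product $\mathsf{T}xz$ is consistent but not decomposable. Repairing it by cutting $x$ out of $\mathsf{T}$ would damage the other parent $\mathsf{T}\bar z$. Algorithm 1 instead records $\mathbf{F}_{\mathsf{T}}=\{x,\mathsf{T}'\}$ with $\mathsf{T}'=w_1y+w_2\bar y$. Both parents apply the same union rule and obtain $\{x,\mathsf{T}',z\}$ and $\{x,\mathsf{T}',\bar z\}$. The resulting SPN computes $w_3\,x\mathsf{T}'z+w_4\,x\mathsf{T}'\bar z+w_5\,\bar xyz$.

### 3.2 Shared RVs and Locally Normalized SPNs

Theorems 1 and 2 of Peharz et al. [2015] were not used above, and both follow from Lemma 1. As in that paper, assume here that every node is positive at some state. Let $P_{\mathsf{N}}$ be the distribution over $\mathbf{sc}(\mathsf{N})$ of the sub-SPN rooted at $\mathsf{N}$.

**Corollary 1.** *In a complete and consistent SPN, let $X$ be in the scope of two children of a product $\mathsf{P}$. Then $X$ has a state $x^*$ such that $P_{\mathsf{N}}(X=x^*)=1$ for every $\mathsf{N}$ below $\mathsf{P}$ with $X\in\mathbf{sc}(\mathsf{N})$.*

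*Proof.* By consistency, only one IV $\lambda_{X=x^*}$ of $X$ is below $\mathsf{P}$. It is pure at $\mathsf{N}$, so by Lemma 1(b) and (c), $\mathsf{N}$ vanishes at every state with $X\ne x^*$. □

**Corollary 2.** *A complete and consistent SPN can be given new weights, adding up to 1 at every sum, under which each node $\mathsf{N}$ computes its original distribution $P_{\mathsf{N}}$.*

*Proof.* Let $z_{\mathsf{N}}$ be the value of $\mathsf{N}$ when all IVs are 1. In a complete and decomposable SPN, the identity $z_{\mathsf{N}}=\sum_{\mathbf{x}\in\mathbf{val}(\mathbf{sc}(\mathsf{N}))}\mathsf{N}(\mathbf{x})$ holds by induction: both sides are 1 at a leaf, linear at a sum and multiplicative at a product. Applied to $\bigotimes\mathbf{F}_{\mathsf{N}}$, it extends by Lemma 1(c) to every node $\mathsf{N}$ of the given SPN. In particular, $z_{\mathsf{N}}>0$.

Now take the weights $w_{\mathsf{N},\mathsf{C}}\,z_{\mathsf{C}}/z_{\mathsf{N}}$, as Zhao et al. [2015, Lemma 8] do for decomposable SPNs. They add up to 1 at every sum, and by induction each node computes $\mathsf{N}/z_{\mathsf{N}}=P_{\mathsf{N}}$. □

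## 4 CONCLUSION

We have shown that one bottom-up pass turns a complete and consistent SPN into a complete and decomposable one, within the bounds of Peharz et al. [2015]. The proof keeps every pure IV as a separate factor. Completeness ensures that these factors can be pulled out of a sum, and consistency ensures that they are the only factors that can collide at a product. The argument does not decide whether the factor $|\mathbf{X}|$ in the number of multiplications is necessary.

## References

A. de Colnet and S. Mengel. A Compilation of Succinctness Results for Arithmetic Circuits. In *Proceedings of KR*, 2021. arXiv:2110.13014.

Y. Lai, D. Liu, and S. Wang. Reduced Ordered Binary Decision Diagram with Implied Literals: A New Knowledge Compilation Approach. *Knowledge and Information Systems*, 2013. arXiv:1103.3123.

J. Martens and V. Medabalimi. On the Expressive Efficiency of Sum Product Networks. arXiv:1411.7717, 2014.

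R. Peharz, S. Tschiatschek, F. Pernkopf, and P. Domingos. On Theoretical Properties of Sum-Product Networks. In *Proceedings of AISTATS*, pages 744–752, 2015.

H. Poon and P. Domingos. Sum-Product Networks: A New Deep Architecture. In *Proceedings of UAI*, pages 337–346, 2011.

A. Shih, G. Van den Broeck, P. Beame, and A. Amarilli. Smoothing Structured Decomposable Circuits. In *Proceedings of NeurIPS*, 2019. arXiv:1906.00311.

H. Zhao, M. Melibari, and P. Poupart. On the Relationship between Sum-Product Networks and Bayesian Networks. In *Proceedings of ICML*, 2015. arXiv:1501.01239 (lemma numbers refer to this version).
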